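\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\JF}{\mathbb{JF}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tld}{\mathord{\sim}}
\newcommand{\Tr}{\mathbf{t}}
\newcommand{\Fa}{\mathbf{f}}
\newcommand{\Un}{\mathbf{u}}
\newcommand{\br}{\mathbf{b}}
\newcommand{\cont}{\mathfrak{c}}
\newcommand{\covM}{\operatorname{cov}(\mathcal{M})}
\newcommand{\ih}{\mathrm{ih}}
\newcommand{\rest}{\mathord{\upharpoonright}}
\DeclareMathOperator{\SV}{SV}
\DeclareMathOperator{\Br}{Br}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\im}{Im}

\title{Tree-Like Justification Systems Can Be Inconsistent:\\ How Many Branches It Takes}
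\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In justification theory, a system is \emph{consistent} if the best justification of a fact and the best justification of its negation always have opposite values.
Marynissen and Bogaerts stated that, for tree-like justifications, this holds whenever the frame is complementary and the branch evaluation respects negation.
We show in ZFC that this statement is false, and we determine exactly how large a counterexample must be.
Under the same two hypotheses, the least number of branches on which an inconsistent evaluation can differ from a Borel one is $2^{\aleph_0}$ over frames with finitely many facts, $\covM$ over frames with countably many facts, and $\aleph_1$ or $\aleph_2$ over all frames.
ZFC does not decide between the last two values.
Each bound is attained by modifying any one of the supported, Kripke-Kleene, stable and well-founded evaluations on a logic program with one non-ground rule.
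As a by-product, a Gale--Stewart game stays determined when its Borel payoff set is changed on fewer than $2^{\aleph_0}$ plays.
\end{abstract}

\section{Introduction}

Justification theory \cite{Den93,DBS15} describes the semantics of rule-based languages in terms of explanations.
A \emph{justification} of a fact selects a rule for that fact, then a rule for each fact in the body, and so on.
A \emph{branch evaluation} judges the paths through this structure.
Different evaluations give the supported, Kripke-Kleene, stable and well-founded semantics of logic programs.
Justifications can be taken to be trees or graphs; this paper is about trees.

One wants to explain the falsity of $x$ by a justification of its negation $\tld x$.
This requires the best justifications of $x$ and of $\tld x$ to have opposite values, a property called \emph{consistency}.
The closest earlier results are the following.
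\begin{itemize}
\item Denecker \cite{Den93} and Marynissen et al.\ \cite{MPBD18} proved consistency for particular evaluations, with tree-like and graph-like justifications respectively.
\item Marynissen, Bogaerts and Denecker \cite{MBD20} identified justifications with strategies in a two-player game. They derived sufficient conditions for consistency on finite frames.
\item Bordais, Bouyer and Le Roux \cite{BBL21} extended Martin's Borel determinacy theorem \cite{Mar75} to concurrent games with determined local interactions. Their hypothesis plays the role of complementarity, so the consistency of Borel evaluations is in essence known.
\item Marynissen and Bogaerts \cite[Theorem 3.2]{MB22} stated that every evaluation that respects negation is tree-like consistent on every complementary frame. They deduced this from a theorem on \emph{branch selections}, which are sets of branches that meet every justification of a given fact.
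\end{itemize}
The last statement is too strong.
It would make every infinite game determined, whereas Gale and Stewart \cite{GS53} constructed an undetermined game from the axiom of choice.
We locate the gap in Section~\ref{sec:problem}.

The Gale--Stewart construction assigns values to continuum many plays, one at a time.
It does not tell us whether a much smaller departure from an ordinary semantics can already destroy consistency, or whether the theorem on branch selections holds for small selections.
We answer both questions.
Our main theorem says that, \emph{for complementary frames and evaluations that respect negation, the number of branches needed to make a Borel evaluation inconsistent equals the number of sequences needed to defeat every guessing strategy}.
The alphabet of the guessing problem is given by a bound on the frames that we call breadth.
We compute this number for every alphabet, with the following outcome.
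\begin{center}
\begin{tabular}{ll}
\hline
Class of complementary frames & Least number of branches to be changed\\
\hline
finitely many facts & $\cont=2^{\aleph_0}$\\
countably many facts & $\covM$\\
at most $\aleph_1$ facts & $\min\{\covM,\ih\}$\\
all & $\min\{\covM,\ih,\aleph_2\}$\\
\hline
\end{tabular}
\end{center}
Here $\covM$ is the least number of meagre sets that cover $\omega^\omega$, and $\ih$ is an uncountable cardinal defined from the clubs of $\omega_1$ (Definition~\ref{def:ih}).
In particular, $\aleph_2$ branches suffice on a suitable frame, however large the continuum is.

For ordinary infinite games, by contrast, we show that $\cont$ changes are needed whatever the set of moves (Corollary~\ref{cor:games}).
The smaller values arise because a branch records the facts that were visited but not the rules that were used.

The main work is the lower bound.
A branch that carries an unwanted value can sometimes be cut off by choosing another rule.
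We have to do this for uncountably many branches at once, while still meeting an arbitrary Borel requirement.
Martin's theorem does not apply directly, since an uncountable set of size less than $\cont$ need not be Borel.

Section~\ref{sec:prelim} fixes the definitions, and Section~\ref{sec:problem} states the problem and the results.
Section~\ref{sec:core} contains the construction behind the lower bound.
Section~\ref{sec:ev} solves the guessing problem, Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We work in ZFC and use the framework of \cite{MB22}.
A \emph{fact space} is a set $\F$ containing $\mathcal L=\{\Tr,\Fa,\Un\}$, with an involution $\tld$ that swaps $\Tr$ and $\Fa$ and has $\Un$ as its only fixed point.
The truth order is $\Fa<_t\Un<_t\Tr$.
We apply $\tld$ to sets and sequences elementwise.

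\begin{definition}
A \emph{justification frame} $\JF=\langle\F,\F_d,R\rangle$ has a set $\F_d=\tld\F_d\subseteq\F\setminus\mathcal L$ of \emph{defined} facts and a set $R$ of \emph{rules} $x\gets A$, with $x\in\F_d$ and $\emptyset\neq A\subseteq\F$.
Every defined fact heads at least one rule.
The bodies of the rules for $x$ are its \emph{cases}, and $\JF(x)$ is the set of them.
Facts outside $\F_d$ are \emph{open}.
\end{definition}

A \emph{selection function} for $x$ picks an element $s(A)\in A$ from each $A\in\JF(x)$.

\begin{definition}
A frame is \emph{complementary} if the following hold for all $x\in\F_d$.
\begin{enumerate}
\item[(C1)] If $s$ is a selection function for $x$, then some case of $\tld x$ is included in $\tld\im(s)$.
\item[(C2)] If $A$ is a case of $x$, then $\tld\im(s)\subseteq A$ for some selection function $s$ for $\tld x$.
\end{enumerate}
\end{definition}

\begin{definition}
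A \emph{justification of} $x\in\F_d$ is a rooted tree labelled by facts, with $x$ at the root.
Nodes with an open label are leaves.
At a node with a defined label $y$, the labels of the children form a case of $y$.
A \emph{branch} is an infinite sequence of defined facts, or a finite sequence of defined facts followed by one open fact.
The \emph{branches of a justification} are the label sequences of its maximal paths from the root.\footnote{These are the locally complete, rooted justifications of \cite{MB22}. Like the proofs there, we evaluate paths from the root. Also counting paths from other nodes labelled $x$ can only lower supported values, and our counterexamples remain valid under that reading.}
\end{definition}

\begin{definition}
A \emph{branch evaluation} $\B$ maps branches to facts.
It \emph{respects negation} if $\B(\tld\br)=\tld\B(\br)$ for all $\br$.
A frame with an evaluation is a \emph{justification system}.
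An \emph{interpretation} is a map $I\colon\F\to\mathcal L$ that commutes with $\tld$ and fixes $\mathcal L$ pointwise.
The \emph{supported value} of $x\in\F_d$ is
\[
\SV(x,I)=\max_{J}\ \min_{\br}\ I(\B(\br)),
\]
where $J$ ranges over the justifications of $x$ and $\br$ over the branches of $J$.
The system is \emph{consistent} if $\SV(\tld x,I)=\tld\SV(x,I)$ for all $x\in\F_d$ and all $I$.
\end{definition}

We refer to the following four evaluations as \emph{standard} \cite{MBD20}.
The last two assume that each defined fact is positive or negative, with $\tld$ reversing the sign.
\begin{itemize}
\item The \emph{supported} evaluation returns the second fact of a branch (or the first, if there is only one).
\item The \emph{Kripke-Kleene} evaluation returns the last fact of a finite branch, and $\Un$ on infinite branches.
\item The \emph{well-founded} evaluation does the same, except that it returns $\Fa$ on infinite branches that are eventually positive and $\Tr$ on those that are eventually negative.
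\item The \emph{stable} evaluation returns the first fact whose sign differs from that of the initial fact. If there is none, it agrees with the well-founded evaluation.
\end{itemize}
All four respect negation.

To avoid case distinctions, we pad a finite branch by repeating its last fact forever, and we give each open fact $y$ the single case $\{y\}$.
Condition (C1) then holds for open facts too.
The branches form a closed subset of $\F^\omega$, where $\F$ is discrete and $\F^\omega$ has the product topology.
We write $\Br(x)$ for the set of all branches that start with $x$.
For a sequence $h$, we write $h\rest n$ for its first $n$ terms.

We use Borel determinacy in the following form.

\begin{theorem}[Martin \cite{Mar75}; see {\cite[Theorem 20.5]{Kec95}}]\label{thm:martin}
Let two players alternately choose moves from an arbitrary discrete set, so as to build an infinite path through a nonempty tree without leaves.
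If the set of paths won by the first player is Borel, then one of the players has a winning strategy.
\end{theorem}

\section{The Quantitative Consistency Problem}\label{sec:problem}

A \emph{branch selection} for $x$ is a set $\mathbb B\subseteq\Br(x)$ that contains a branch of every justification of $x$.
Theorem 4.5 of \cite{MB22} asserts that, in a complementary frame, $\tld x$ then has a justification with all branches in $\tld\mathbb B$.
Its proof forms the tree of finite prefixes of members of $\tld\mathbb B$, and treats every infinite path through that tree as a member of $\tld\mathbb B$.
Such a path is only guaranteed to lie in the \emph{closure} of $\tld\mathbb B$.
The argument is therefore valid for closed selections.
We ask how far beyond them the conclusion extends.

\begin{definition}
An evaluation $\B$ is \emph{Borel} if $\{\br\mid I(\B(\br))=\ell\}$ is a Borel set for every interpretation $I$ and every $\ell\in\mathcal L$.
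\end{definition}

The standard evaluations are Borel.
Each is locally constant on an open set of branches, and elsewhere depends only on the $F_\sigma$ conditions ``eventually positive'' and ``eventually negative''.

\begin{center}
\fbox{\parbox{0.92\textwidth}{\textbf{Quantitative consistency problem.}
Fix a class of complementary frames.
What is the least cardinal $\lambda$ such that, on some frame of the class, changing a Borel evaluation on $\lambda$ branches gives an evaluation that respects negation and is inconsistent?}}
\end{center}

We call this cardinal the \emph{threshold} of the class.
It is governed by the following parameter.

\begin{definition}
A frame has \emph{breadth at most} $\kappa$ if, for every $x\in\F_d$, each nonempty $\mathcal A\subseteq\JF(x)$ has a nonempty subfamily of size at most $\kappa$ with the same intersection.
\end{definition}

If at most $\kappa$ facts occur in the cases of each fact, then the breadth is at most $\kappa$.
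Indeed, when $\mathcal A$ has more than one member, it suffices to keep, for each $y\in\bigcup\mathcal A\setminus\bigcap\mathcal A$, one case that omits $y$.

\begin{example}\label{ex:frame}
Let $\kappa\geq3$ be a cardinal, and ground the rule $p(X)\gets p(Y),\,p(Z),\,Y\neq Z$ over a domain of size $\kappa$.
The corresponding frame $\JF_\kappa$ has positive facts $p_i$ and negative facts $\tld p_i$ for $i<\kappa$, and no open facts outside $\mathcal L$.
Its rules are
\[
p_i\gets\{p_j,p_k\}\quad(j\neq k),
\qquad\qquad
\tld p_i\gets\{\tld p_j\mid j\neq m\}\quad(m<\kappa).
\]
A set of indices meets every pair exactly when it omits at most one index.
It meets every set $\kappa\setminus\{m\}$ exactly when it contains a pair.
These two equivalences give (C1) and (C2).
So $\JF_\kappa$ is complementary, and its breadth is at most $\kappa$.
\end{example}

A justification of $\tld p_0$ may omit one index at each node.
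It gets rid of a branch by correctly guessing, just once, where that branch goes next.
This suggests the following variant of the predictors and evasion numbers of Blass \cite{Bla94}.

\begin{definition}
Let $\kappa\geq2$.
A \emph{predictor} is a map $\pi\colon\kappa^{<\omega}\to\kappa$.
It \emph{hits} $h\in\kappa^\omega$ if $\pi(h\rest n)=h(n)$ for some $n$.
A set $H\subseteq\kappa^\omega$ is \emph{evasive} if no predictor hits all its members.
We write $\ev(\kappa)$ for the least size of an evasive set.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
For every cardinal $\kappa\geq3$, the class of complementary frames of breadth at most $\kappa$ has threshold $\ev(\kappa)$.
The threshold is attained on $\JF_\kappa$, starting from any standard evaluation.
\end{theorem}

To state the values of $\ev$ we need one more cardinal.
It is a cardinal version of Kunen's interval hitting principle.
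Recall that a \emph{club} is a closed unbounded set.

\begin{definition}\label{def:ih}
A set $C$ of ordinals \emph{separates} a strictly increasing $\omega$-sequence $h$ of ordinals if, for every $n$, some $\gamma\in C$ satisfies $h(n)<\gamma\leq h(n+1)$.
Let $\ih$ be the least size of a family of strictly increasing sequences in $\omega_1^\omega$ such that every club of $\omega_1$ separates one of them.
\end{definition}

\begin{theorem}\label{thm:values}
For every cardinal $\kappa\geq2$, the cardinal $\ev(\kappa)$ is uncountable, and
\[
\ev(\kappa)=
\begin{cases}
\cont & \text{if $\kappa$ is finite},\\
\covM & \text{if }\kappa=\omega,\\
\min\{\covM,\ih\} & \text{if }\kappa=\omega_1,\\
\min\{\covM,\ih,\aleph_2\} & \text{if }\kappa\geq\omega_2.
\end{cases}
\]
\end{theorem}

The breadth of a frame is at most its number of facts, and $\JF_\kappa$ has $2\kappa+3$ facts.
The two theorems therefore give the table in the introduction.

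\section{Constructing a Justification in the Presence of Exceptions}\label{sec:core}

In this section $\JF$ is a complementary frame.
We say that $z\in\F_d$ \emph{secures} a set $V\subseteq\Br(z)$ if some justification of $z$ has all its branches in $V$.
Our goal is Theorem~\ref{thm:core}: if $W$ is close enough to a Borel set, then $x$ secures $W$ or $\tld x$ secures $\tld(\Br(x)\setminus W)$.

The proof has three steps.
We first find a way of choosing rules that treats an exceptional branch correctly once it has been told about that branch.
We then show that such a method offers infinitely many opportunities to cut off each harmful branch.
Finally, a predictor decides which opportunities to use.

\begin{definition}
Let $z\in\F_d$ and $V,E\subseteq\Br(z)$.
The elements of $N=E\cup\{*\}$ are called \emph{names}, where $*$ is a dummy symbol with $\tld*=*$.
Let $\sigma$ assign a case $\sigma(z_0\dots z_n;e_0\dots e_n)$ of $z_n$ to all facts $z_0=z,z_1,\dots,z_n$ and names $e_0,\dots,e_n$.
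A branch $\br=z_0z_1\cdots\in\Br(z)$ \emph{follows $\sigma$ along} $e\in N^\omega$ if
\[
z_{n+1}\in\sigma(z_0\dots z_n;e_0\dots e_n)\quad\text{for all }n.
\]
We call $\sigma$ a \emph{responder} for $(z,V,E)$ if, whenever $\br\notin V$ follows $\sigma$ along $e$, we have $\br\in E$ and $\br\neq e_n$ for all $n$.
\end{definition}

The next proof adds names to the justification game of \cite{MBD20}.
The use of selection functions to convert a strategy of the second player is also taken from there.

\begin{lemma}\label{lem:responder}
Let $x\in\F_d$ and $W,W_0\subseteq\Br(x)$, with $W_0$ Borel, and put $E=W\mathbin{\triangle}W_0$.
Then there is a responder for $(x,W,E)$ or for $(\tld x,\ \tld(\Br(x)\setminus W),\ \tld E)$.
\end{lemma}

\begin{proof}
Put $N=E\cup\{*\}$ and $x_0=x$.
Two players T and F play infinitely many rounds.
In round $n$,
\begin{enumerate}
\item T chooses a name $a_n\in N$;
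\item F chooses a name $c_n\in N$;
\item T chooses a case $A_n$ of $x_n$;
\item F chooses a fact $x_{n+1}\in A_n$.
\end{enumerate}
A play produces the branch $\br=x_0x_1\cdots$.
Call the play \emph{flagged} if $\br$ equals some $a_n$ or some $c_n$.
Player T wins if exactly one of the statements ``$\br\in W_0$'' and ``the play is flagged'' is true.

The branch depends continuously on the play.
For fixed $n$, the condition $\br=a_n$ is closed, since its failure shows after finitely many moves.
The same holds for $\br=c_n$.
So the flagged plays form an $F_\sigma$ set, and the winning condition is Borel.
By Theorem~\ref{thm:martin}, one player has a winning strategy.

A flagged play has $\br\in E$, and $W$ and $W_0$ disagree exactly on $E$.
Hence:
\begin{equation}\label{eq:fair}
\text{if $\br\notin E$ or the play is flagged, then T wins if and only if $\br\in W$.}
\end{equation}

Suppose T has a winning strategy.
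Let $\sigma(x_0\dots x_n;c_0\dots c_n)$ be the case that it prescribes after F has played $c_0,x_1,c_1,\dots,x_n,c_n$.
If these moves cannot occur against the strategy, take any case of $x_n$.
A branch $\br$ that follows $\sigma$ along $(c_n)_n$ comes from a play won by T.
If $\br\notin W$, then \eqref{eq:fair} shows that $\br\in E$ and that the play is not flagged.
So $\sigma$ is a responder for $(x,W,E)$.

Suppose instead that F has a winning strategy $\tau$.
By recursion on $n$, we attach to certain pairs $(x_0\dots x_n;a_0\dots a_{n-1})$ a position of $n$ complete rounds that obeys $\tau$ and shows these facts and these names of T.
For $n=0$ we take the empty position.

Let $P$ be attached to such a pair, and let $a_n\in N$.
Extend $P$ by $a_n$ and by the answer $c_n$ of $\tau$.
For each case $A$ of $x_n$, let $s(A)\in A$ be the answer of $\tau$ if T now plays $A$.
This defines a selection function for $x_n$, so (C1) gives a case $B$ of $\tld x_n$ with $B\subseteq\tld\im(s)$.
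Put
\[
\sigma(\tld x_0\dots\tld x_n;\tld a_0\dots\tld a_n)=B.
\]
For each $y\in\tld B$, choose $A$ with $s(A)=y$, and attach the position $P\,a_n\,c_n\,A\,y$ to the pair $(x_0\dots x_ny;a_0\dots a_n)$.
On arguments that the recursion does not reach, let $\sigma$ take any case.

If $\tld\br$ follows $\sigma$ along $(\tld a_n)_n$, then the attached positions extend one another.
Their union is a play won by F, with branch $\br$ and with the names $a_n$.
If $\br\in W$, then \eqref{eq:fair} shows that $\br\in E$ and that $\br\neq a_n$ for all $n$.
So $\sigma$ is a responder for the second triple.
\end{proof}

The second step produces a tree that resembles a justification, except that the choice of rules is still open.

\begin{definition}
A \emph{menu tree} for $z$ is a tree of finite sequences of facts with root $(z)$, in which each node $s$ carries a nonempty set $M(s)$ of cases of its last fact.
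The children of $s$ are the sequences $sy$ with $y\in\bigcup M(s)$.
The edge from $s$ to $sy$ is \emph{optional} if $y\notin\bigcap M(s)$.
\end{definition}

Choosing one case from every menu, and keeping the nodes reached through the chosen cases, gives a justification of $z$ once the padding is removed.
Its branches are branches of the menu tree.

\begin{lemma}\label{lem:menu}
If there is a responder for $(z,V,E)$, then there is a menu tree for $z$ in which every branch outside $V$ belongs to $E$ and passes through infinitely many optional edges.
\end{lemma}

\begin{proof}
Let $\sigma$ be the responder.
The idea is to postpone the choice of names for as long as it does not matter.
We build the tree recursively.
Each node $s=z_0\dots z_n$ receives a \emph{commitment} $r_s$, which is a sequence of at most $n$ names.
The commitment of the root is empty.
Given $s$ and $r_s$, put
\[
M(s)=\{\sigma(s;q)\mid q\in N^{n+1}\text{ extends }r_s\}.
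\]
This set is nonempty because $*\in N$.
For $y\in\bigcup M(s)$, define $r_{sy}$ as follows.
\begin{itemize}
\item If the edge to $sy$ is not optional, put $r_{sy}=r_s$.
\item If it is optional, let $r_{sy}$ be some $q\in N^{n+1}$ that extends $r_s$ and satisfies $y\in\sigma(s;q)$.
\end{itemize}
In both cases $r_{sy}$ extends $r_s$, and
\begin{equation}\label{eq:commit}
y\in\sigma(s;q)\quad\text{for every $q\in N^{n+1}$ that extends $r_{sy}$.}
\end{equation}

Let $\br\notin V$ be a branch of the tree, and let $r$ be the union of the commitments along it.
By \eqref{eq:commit}, the branch $\br$ follows $\sigma$ along \emph{every} $e\in N^\omega$ that extends $r$.
There is at least one such $e$, so $\br\in E$, and $\br$ is itself a name.
If $\br$ had only finitely many optional edges, then $r$ would be finite.
We could then take $e$ to contain the name $\br$, which contradicts the definition of a responder.
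\end{proof}

\begin{lemma}\label{lem:prune}
Suppose $\JF$ has breadth at most $\kappa$, where $\kappa\geq2$.
Let $X$ be a set of fewer than $\ev(\kappa)$ branches of a menu tree for $z$, each with infinitely many optional edges.
Then $z$ has a justification whose branches are branches of the menu tree and lie outside $X$.
\end{lemma}

\begin{proof}
For each node $s$, choose cases $A_{s,i}\in M(s)$ for $i<\kappa$, with repetitions allowed, such that $\bigcap_{i<\kappa}A_{s,i}=\bigcap M(s)$.
Colour each optional edge from $s$ to $sy$ with the least $i$ such that $y\notin A_{s,i}$.
For a node or branch $w$, let $\chi(w)$ be the sequence of colours of the optional edges along $w$.

For $\br\in X$ we have $\chi(\br)\in\kappa^\omega$.
Since $|X|<\ev(\kappa)$, some predictor $\pi$ hits all these sequences.
At each node $s$, choose the case $A_{s,\pi(\chi(s))}$.

Let $\br\in X$, and take $k$ with $\pi(\chi(\br)\rest k)=\chi(\br)(k)$.
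Let the $(k+1)$-st optional edge of $\br$ go from $s$ to $sy$.
Then $\chi(s)=\chi(\br)\rest k$, so this edge has colour $\pi(\chi(s))$.
The case chosen at $s$ therefore omits $y$, and $\br$ is not a branch of the resulting justification.
\end{proof}

\begin{theorem}\label{thm:core}
Let $\JF$ be complementary of breadth at most $\kappa$, where $\kappa\geq2$, and let $x\in\F_d$.
If $W\subseteq\Br(x)$ differs from a Borel set in fewer than $\ev(\kappa)$ branches, then $x$ secures $W$ or $\tld x$ secures $\tld(\Br(x)\setminus W)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:responder} gives a responder for one of two triples.
Call that triple $(z,V,E')$; in either case $|E'|<\ev(\kappa)$.
Take the menu tree from Lemma~\ref{lem:menu}, and let $X\subseteq E'$ be the set of its branches outside $V$.
By Lemma~\ref{lem:prune}, $z$ secures $V$.
\end{proof}

This yields a corrected form of the theorem on branch selections.

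\begin{corollary}\label{cor:selection}
Let $\JF$ be complementary of breadth at most $\kappa$, where $\kappa\geq2$.
If a branch selection $\mathbb B$ for $x\in\F_d$ differs from a Borel set in fewer than $\ev(\kappa)$ branches, then $\tld x$ secures $\tld\mathbb B$.
In particular, this holds if $|\mathbb B|<\ev(\kappa)$.
\end{corollary}

\begin{proof}
By the definition of a branch selection, $x$ does not secure $W=\Br(x)\setminus\mathbb B$.
Apply Theorem~\ref{thm:core}.
\end{proof}

\section{Computing the Evasion Numbers}\label{sec:ev}

We now prove Theorem~\ref{thm:values}, starting with three observations.
\begin{itemize}
\item If $2\leq\lambda\leq\kappa$, a subset of $\lambda^\omega$ is evasive over $\lambda$ exactly when it is evasive over $\kappa$, since guesses outside $\lambda$ are useless. So $\ev$ is non-increasing.
\item The set $2^\omega$ is evasive, so $\ev(\kappa)\leq\cont$.
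\item The predictor $s\mapsto h_{|s|}(|s|)$ hits all of $h_0,h_1,\dots$, so $\ev(\kappa)\geq\aleph_1$.
\end{itemize}

For countable alphabets the arguments are standard; related game-theoretic cardinals are studied in \cite{CGH23}.
We use a theorem of Bartoszy\'nski (\cite{Bar87}; see \cite[Section 2.4]{BJ95}): $\covM$ is the least size of a set $G\subseteq\omega^\omega$ such that every $g\in\omega^\omega$ differs from some member of $G$ at all but finitely many arguments.

\begin{lemma}\label{lem:small}
If $2\leq\kappa<\omega$, then $\ev(\kappa)=\cont$. Moreover, $\ev(\omega)=\covM$.
\end{lemma}

\begin{proof}
For finite $\kappa$ we use Hausdorff's construction of an independent family.
Enumerate as $(m_n,\varphi_n)_{n<\omega}$ all pairs with $m<\omega$ and $\varphi\colon 2^m\to\kappa$.
For $u\in2^\omega$, let $\pi_u$ guess $\varphi_n(u\rest m_n)$ at every sequence of length $n$.
Any $\kappa$ distinct elements of $2^\omega$ have distinct restrictions to some $m$.
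So there is an $n$ at which their predictors make all $\kappa$ possible guesses.
Each $h$ is therefore missed by $\pi_u$ for at most $\kappa-1$ values of $u$.
If $|H|<\cont$, it follows that some $\pi_u$ hits all of $H$.

Now let $\kappa=\omega$.
For each $h$, the functions $g\in\omega^\omega$ that agree with $h$ somewhere form a dense open set.
If $|H|<\covM$, some $g$ lies in this set for every $h\in H$, and the predictor $s\mapsto g(|s|)$ hits all of $H$.

Conversely, take $G$ of size $\covM$ as in Bartoszy\'nski's theorem, and close it under finite changes.
Through a bijection between $\omega$ and $\omega^{<\omega}$, regard its members as maps $\omega^{<\omega}\to\omega$.
For $f\in G$, define $h_f$ recursively by $h_f(n)=f(h_f\rest n)$.
Every predictor differs everywhere from some $f\in G$, and then it misses $h_f$.
So $\{h_f\mid f\in G\}$ is evasive.
\end{proof}

Over an uncountable alphabet, a sequence can escape by growing faster than the guesses.

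\begin{lemma}\label{lem:club}
Let $\kappa$ be regular and uncountable.
Let $G$ be a family of strictly increasing sequences in $\kappa^\omega$ such that every club of $\kappa$ separates one of them.
Then $\ev(\kappa)\leq|G|$.
\end{lemma}

\begin{proof}
For $h\in G$, put $h^+(n)=h(n+1)$.
Given a predictor $\pi$, the set
\[
C=\{\gamma<\kappa\mid\pi(s)<\gamma\text{ for all }s\in\gamma^{<\omega}\}
\]
is a club, so it separates some $h\in G$.
For each $n$, take $\gamma\in C$ with $h(n)<\gamma\leq h(n+1)$.
Then $h^+\rest n\in\gamma^{<\omega}$, so $\pi(h^+\rest n)<\gamma\leq h^+(n)$.
Thus $\pi$ misses $h^+$, and $\{h^+\mid h\in G\}$ is evasive.
\end{proof}

\begin{lemma}\label{lem:omega1}
$\ev(\omega_1)=\min\{\covM,\ih\}$.
\end{lemma}

\begin{proof}
The inequality $\leq$ follows from monotonicity and Lemmas~\ref{lem:small} and~\ref{lem:club}.
In particular, $\ih$ is uncountable.

Let $H\subseteq\omega_1^\omega$ have size less than both cardinals.
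The members of $H$ have fewer than $\ih$ tails in total.
So there is a club $C$ that separates none of the strictly increasing tails.
For $s\in\omega_1^{<\omega}$, let $\gamma(s)$ be the least element of $C$ that is greater than all entries of $s$.

Every $h\in H$ satisfies $h(n)<\gamma(h\rest n)$ for infinitely many $n$.
Otherwise we would have $h(n)<\gamma(h\rest(n+1))\leq h(n+1)$ for all large $n$, and $C$ would separate a strictly increasing tail of $h$.

For each $\gamma<\omega_1$, fix a map $\eta_\gamma\colon\omega\to\omega_1$ whose range contains every ordinal below $\gamma$.
For $g\in\omega^\omega$, define a predictor by
\[
\pi_g(s)=\eta_{\gamma(s)}\bigl(g(|s|)\bigr).
\]
Fix $h\in H$.
Whether $\pi_g$ guesses $h(n)$ correctly depends only on $g(n)$, and for infinitely many $n$ some value of $g(n)$ succeeds.
So the set of $g$ for which $\pi_g$ hits $h$ is dense and open.
As $|H|<\covM$, one $g$ works for all $h\in H$.
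\end{proof}

For the last case we use Shelah's club guessing theorem (\cite[Chapter III]{She94}; see also \cite{AM10}), which is provable in ZFC.
It provides a cofinal set $c_\delta\subseteq\delta$ of order type $\omega$ for each $\delta<\omega_2$ of cofinality $\omega$, such that every club of $\omega_2$ includes some $c_\delta$.

\begin{lemma}\label{lem:omega2}
If $\kappa\geq\omega_2$, then $\ev(\kappa)=\min\{\ev(\omega_1),\aleph_2\}$.
\end{lemma}

\begin{proof}
A club that includes $c_\delta$ separates the increasing enumeration of $c_\delta$.
So $\ev(\omega_2)\leq\aleph_2$ by Lemma~\ref{lem:club}, and monotonicity gives the inequality $\leq$.
Conversely, a set $H\subseteq\kappa^\omega$ of size less than $\aleph_2$ uses at most $\aleph_1$ letters.
After renaming them, we may assume $H\subseteq\omega_1^\omega$.
If also $|H|<\ev(\omega_1)$, then $H$ is not evasive.
\end{proof}

Lemmas~\ref{lem:small}, \ref{lem:omega1} and~\ref{lem:omega2} prove Theorem~\ref{thm:values}.
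Its four cases cannot be merged.

\begin{proposition}\label{prop:indep}
If ZFC is consistent, then so is ZFC together with any one of the following.
\begin{enumerate}
\item $\ev(\kappa)=\aleph_1$ for all $\kappa\geq2$.
\item $\ev(\omega)<\ev(3)$.
\item $\ev(\omega_1)<\ev(\omega)$.
\item $\aleph_2=\ev(\omega_2)<\ev(\omega_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first statement follows from the continuum hypothesis.
The second holds in the random real model, where $\covM=\aleph_1<\cont$ \cite{BJ95}.

For the third, add $\aleph_2$ Cohen reals to a model of the continuum hypothesis, so that $\covM=\aleph_2$.
By the countable chain condition, every club of $\omega_1$ includes a club of the ground model.
It then separates the sequence of the first $\omega$ elements of that club.
The ground model has only $\aleph_1$ such sequences, so $\ih=\aleph_1$.

For the fourth we use a result of Asper\'o and Mota \cite[Fact 1.16 and Theorem 2.1]{AM15}.
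A poset $\mathbb P$ is \emph{finitely proper} if, given finitely many countable elementary submodels $N_i\ni\mathbb P$ of $H(\theta)$, where $\theta>|\mathbb P|$, every condition in $\bigcap_iN_i$ has an extension that is $(N_i,\mathbb P)$-generic for all $i$.
They prove the following consistent relative to ZFC: for every finitely proper poset of size $\aleph_1$, any $\aleph_2$ dense sets are met by a filter.
We show that this implies $\ev(\omega_1)>\aleph_2$, which suffices by Lemma~\ref{lem:omega2}.

We use finite conditions with side conditions, in the manner of Baumgartner and Todor\v{c}evi\'c.
Let $\mathbb P$ consist of the pairs $(f,a)$, where $f$ is a finite partial map from $\omega_1^{<\omega}$ to $\omega_1$, the set $a\subseteq\omega_1$ is finite, and
\[
f(s)<\gamma\quad\text{whenever }\gamma\in a\text{ and }s\in\operatorname{dom}(f)\cap\gamma^{<\omega}.
\]
A condition is extended by enlarging both coordinates.
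The poset has size $\aleph_1$.

Let $(f,a)\in\bigcap_iN_i$, and add the ordinals $N_i\cap\omega_1$ to $a$.
The result is a condition, since all values of $f$ lie below these ordinals.
To see that it is generic for $N=N_i$, put $\delta=N\cap\omega_1$, and take an extension $(f',a')$ and a dense set $D\in N$.
As $\delta\in a'$, the condition $(f'\rest\delta^{<\omega},\,a'\cap\delta)$ mentions only ordinals below $\delta$, so it belongs to $N$.
Extend it to some $(f'',a'')\in D\cap N$.
Then $f'\cup f''$ is a function, and $(f'\cup f'',a'\cup a'')$ is a condition.
Indeed, for $\gamma<\delta$ the requirement is inherited from $(f'',a'')$.
For $\gamma\geq\delta$ it follows from the requirement on $(f',a')$ and the fact that the values of $f''$ lie below $\delta$.
So $\mathbb P$ is finitely proper.

For $h\in\omega_1^\omega$, let $D_h$ be the set of conditions $(f,a)$ with $f(h\rest n)=h(n)$ for some $n$.
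For each $\gamma$, at most one $n$ satisfies both $h\rest n\in\gamma^{<\omega}$ and $h(n)\geq\gamma$.
Hence any condition can be extended by $h\rest n\mapsto h(n)$ for all large $n$, and $D_h$ is dense.
If $|H|\leq\aleph_2$, take a filter that meets $D_h$ for all $h\in H$.
The union of its first coordinates extends to a predictor that hits all of $H$.
\end{proof}

\section{The Threshold Is the Evasion Number}\label{sec:main}

The main theorem consists of a lower bound and a matching example.
The lower bound follows from Corollary~\ref{cor:selection} by the argument of \cite[Proposition 5.4]{MB22}.

\begin{proposition}\label{prop:lower}
Let $\JF$ be complementary of breadth at most $\kappa$, where $\kappa\geq2$.
If $\B$ respects negation and differs from a Borel evaluation on fewer than $\ev(\kappa)$ branches, then the system is consistent.
\end{proposition}

\begin{proof}
Fix $x\in\F_d$ and $I$, and put $\ell=\SV(x,I)$.
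The inequality $\SV(\tld x,I)\leq_t\tld\ell$ holds on every complementary frame for every evaluation that respects negation.
This is \cite[Proposition 5.3]{MB22}, whose proof does not use the theorem on branch selections.

For the converse, consider
\[
\mathbb B=\{\br\in\Br(x)\mid I(\B(\br))\leq_t\ell\}.
\]
By the definition of $\ell$, this is a branch selection for $x$.
It differs in fewer than $\ev(\kappa)$ branches from the corresponding set for the Borel evaluation.
By Corollary~\ref{cor:selection}, some justification of $\tld x$ has only branches $\tld\br$ with $\br\in\mathbb B$.
Each of them satisfies $I(\B(\tld\br))=\tld I(\B(\br))\geq_t\tld\ell$.
Hence $\SV(\tld x,I)\geq_t\tld\ell$.
\end{proof}

For the example, call a nonempty subtree of $\kappa^{<\omega}$ \emph{binary} if each of its nodes has exactly two children.

\begin{lemma}\label{lem:thin}
For $\kappa\geq3$, there is an evasive set $H\subseteq\kappa^\omega$ of size $\ev(\kappa)$ such that every binary tree has an infinite path outside $H$.
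\end{lemma}

\begin{proof}
A binary tree has $\cont$ infinite paths.
So if $\ev(\kappa)<\cont$, any evasive set of least size will do.

If $\ev(\kappa)=\cont$, we use the classical argument for undetermined games.
Let $H$ be a Bernstein subset of $3^\omega$: both $H$ and $3^\omega\setminus H$ meet every nonempty perfect subset of $3^\omega$ (see \cite{Kec95}).
A predictor excludes at most one of the three letters at each step.
The sequences in $3^\omega$ that it misses therefore form a nonempty perfect set.
So $H$ is evasive, and hence has size $\cont$.
If all infinite paths of a binary tree lay in $H$, they would form a nonempty perfect subset of $3^\omega$ disjoint from $3^\omega\setminus H$, which is impossible.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\kappa\geq3$ and consider the frame $\JF_\kappa$.
\begin{enumerate}
\item There is a branch selection $\mathbb B$ for $\tld p_0$, of size $\ev(\kappa)$, such that $p_0$ does not secure $\tld\mathbb B$.
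\item Each standard evaluation can be changed on $\ev(\kappa)$ branches into an evaluation that respects negation and is inconsistent.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $H$ from Lemma~\ref{lem:thin}, and put
\[
W=\{p_0\to p_{h(0)}\to p_{h(1)}\to\cdots\mid h\in H\},\qquad\mathbb B=\tld W.
\]
In any justification we may delete siblings with repeated labels, as this only removes branches.
A node is then identified with the sequence of indices that leads to it from the root.

In this way, a justification of $p_0$ is a binary tree.
It has a branch outside $W$, so $p_0$ does not secure $W$.

In a justification of $\tld p_0$, let $\pi(s)$ be the index omitted at the node $s$, and put $\pi(s)=0$ if $s$ is not a node.
Some $h\in H$ is missed by $\pi$.
By induction, every $h\rest n$ is a node, so the justification has a branch in $\mathbb B$.
This proves the first item.

Let $\B_0$ be a standard evaluation, and define
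\[
\B(\br)=
\begin{cases}
\Tr&\text{if }\br\in W,\\
\Fa&\text{if }\br\in\tld W,\\
\B_0(\br)&\text{otherwise.}
\end{cases}
\]
This evaluation respects negation, and $|W\cup\tld W|=\ev(\kappa)$.
Let $I$ make every $p_i$ false.
For each infinite branch $\br$ of positive facts, $I(\B_0(\br))$ is $\Fa$ or $\Un$.
Every justification of $p_0$ has such a branch outside $W$, so $\SV(p_0,I)\leq_t\Un$.
Every justification of $\tld p_0$ has a branch in $\tld W$, so $\SV(\tld p_0,I)=\Fa$.
Consistency would then require $\SV(p_0,I)=\Tr$, so it fails.
\end{proof}

\begin{theorem}[Main theorem, restated]
For every cardinal $\kappa\geq3$, the class of complementary frames of breadth at most $\kappa$ has threshold $\ev(\kappa)$.
The threshold is attained on $\JF_\kappa$, starting from any standard evaluation.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:lower} gives the lower bound.
Example~\ref{ex:frame} and Proposition~\ref{prop:upper} show that it is attained.
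\end{proof}

Ordinary games correspond to frames of breadth at most two, however many moves they have.
We therefore also obtain a strengthening of Theorem~\ref{thm:martin}.

\begin{corollary}\label{cor:games}
In the setting of Theorem~\ref{thm:martin}, suppose that the set of plays won by the first player differs from a Borel set in fewer than $\cont$ plays.
Then one of the players has a winning strategy.
\end{corollary}

\begin{proof}
Introduce defined facts $v$ and $\tld v$ for each position $v$, and let $Y_v$ be the set of children of $v$.
If the first player moves at $v$, give $v$ the cases $\{y\}$ for $y\in Y_v$, and give $\tld v$ the single case $\tld Y_v$.
Otherwise, give $v$ the single case $Y_v$, and give $\tld v$ the cases $\{\tld y\}$ for $y\in Y_v$.
This frame is complementary.
Its breadth is at most $2$, since distinct cases of the same fact are disjoint.

Let $x$ be the initial position.
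Identifying a play with its sequence of positions embeds the plays as a closed subset of $\Br(x)$.
A justification of $x$ yields a strategy for the first player whose plays are among its branches.
A justification of $\tld x$ does the same for the second player, after applying $\tld$.
Now use Theorem~\ref{thm:core} and $\ev(2)=\cont$.
\end{proof}

The bound is sharp, because there is an undetermined game with only $\cont$ plays \cite{GS53}.

\section{Conclusion}\label{sec:concl}

Complementarity and respect for negation do not by themselves make a tree-like justification system consistent.
On frames of breadth at most $\kappa$, where $\kappa\geq3$, they do so for evaluations that differ from a Borel one on fewer than $\ev(\kappa)$ branches, and this bound cannot be raised.
The same cardinal is the least size of a branch selection that violates Theorem 4.5 of \cite{MB22} on such a frame.
The standard semantics are Borel, so their consistency is unaffected.

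Our results concern classes of frames given by a bound on the breadth or on the number of facts.
We have not determined the threshold for frames in which each fact has finitely many cases, with no uniform bound on their number.
Such frames have breadth at most $\omega$ and include $\JF_3$, so their threshold lies between $\covM$ and $\cont$.

\end{document}
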